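# THE DEGREE REQUIRED FOR LOCAL BIAS BOUNDS IN SPLINE REGRESSION ON TRIANGULATIONS

Claude

*Autonomous unpublished manuscript*

Suppose a regression function on a square is estimated by least squares over all $C^r$ piecewise polynomials of degree $m>r\ge1$ on a quasi-uniform triangulation with mesh size of order $1/J$. Bounds for the pointwise bias rest on the boundedness of the least squares projection in $L_\infty$ norm, which is known when $m\ge3r+2$. We show that this degree cannot be lowered. For every $m\le3r+1$ there are quasi-uniform triangulations on which the norm grows at least like a power of $J$. The largest possible order is $J$, and it is attained when $m\le2r$. We obtain the lower bound $J/\log J$ when $2r+2\le m\le3r+1$ and for $C^1$ cubics, and the lower bound $J^{1/m}$ in the remaining cases, where $m=2r+1$. These bounds hold for every design density bounded away from zero and infinity. They apply to the theoretical projection and, with high probability, to the empirical projection from $n$ observations when $J^2\log n/n\to0$. For $m>2r$ it is enough to subdivide a bounded number of triangles of the uniform three-direction mesh. For $m=3r+1$ and the uniform design, the maximal bias for one fixed infinitely differentiable function exceeds its best uniform approximation error by a factor of order at least $J/\log J$.

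*AMS subject classifications.* Primary 62G08; secondary 62G20, 41A15.

*Key words and phrases.* Bias, bivariate spline, least squares, Lebesgue constant, three-direction mesh, triangulation.

## 1. Introduction.

Splines on triangulations are a standard tool for fitting a regression surface over a planar region; see Hansen, Kooperberg and Sardy (1998) and Lai and Wang (2013). They are computed from one global least squares problem, yet one expects the fit at a point to be governed by the data near that point. One precise form of this expectation is that the least squares projection stays bounded in $L_\infty$ norm as the mesh is refined. Huang (2003) based his analysis of the bias on this property. It has a similar role in later work on series estimators [Belloni, Chernozhukov, Chetverikov and Kato (2015), Chen and Christensen (2015), Cattaneo, Farrell and Feng (2020)].

Huang proves the property under two assumptions on the spline space. His Condition A.2 asks that the partition be quasi-uniform, which can be checked by inspection. His Condition A.3 asks for a stable basis of locally supported functions. For univariate and tensor product splines, B-splines supply such a basis. For smooth splines on a triangulation, the second assumption is a real restriction. We ask whether the conclusion survives without it. *Is least squares over the smooth piecewise polynomials on a well-shaped triangulation always stable?* We answer this question in two dimensions for every degree and every order of smoothness.

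Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ takes values in $\mathcal X=[-1,1]^2$. Assume that $\mu(x)=E(Y|X=x)$ and $\sigma^2(x)=\operatorname{var}(Y|X=x)$ are bounded. A sequence of triangulations $\Delta_J$ of $\mathcal X$ is *quasi-uniform* if, for some constant $\gamma$, every triangle of $\Delta_J$ has diameter at most $\gamma/J$ and contains a disc of radius $1/(\gamma J)$. Two triangles may meet only in a common vertex or a common edge. Fix integers $m>r\ge1$. Let $G$ be the space of all $C^r$ functions on $\mathcal X$ that are polynomials of degree at most $m$ on each triangle. Throughout the paper we assume that the design density is bounded away from zero and infinity, and that $J=J_n$ satisfies

$$J\to\infty,\qquad J^2\log n/n\to0. \tag{1.1}$$

Let $\hat\mu$ be the least squares estimate in $G$. Let $\Pi$ and $\Pi_n$ be the orthogonal projections onto $G$ for the distribution of $X$ and for the empirical distribution. The conditional mean of $\hat\mu$ given the design points is $\tilde\mu=\Pi_n\mu$. Write $\Lambda(\Pi_n)=\sup\{\|\Pi_nf\|_\infty:\|f\|_\infty\le1\}$, and define $\Lambda(\Pi)$ in the same way. Then

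$$\|\tilde\mu-\mu\|_\infty\le\{1+\Lambda(\Pi_n)\}\rho_n,\qquad \rho_n=\inf_{g\in G}\|\mu-g\|_\infty. \tag{1.2}$$

Section 2 contains the main result: these norms are bounded for all quasi-uniform sequences if and only if $m\ge3r+2$. Below this degree they can grow like a power of $J$. Except when $m=2r+1$ and $r\ge2$, we determine the worst possible growth up to a logarithmic factor. We also derive consequences for the pointwise risk. The proof is reduced to finding a linear functional on $G$ that can be evaluated both near the center of $\mathcal X$ and far from it.

Sections 3 and 4 construct such functionals. For $m\le2r$, a mixed derivative of every spline is transmitted unchanged along a corridor of triangles. For larger $m$, every spline has the same "circulation" around all concentric squares. Section 5 shows that for $m=3r+1$ the instability affects a fixed smooth regression function. The Appendix proves an extension lemma used in both constructions.

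The closest earlier results are as follows. For $m\ge3r+2$, Davydov and Schumaker (2002) constructed stable local bases, and von Golitschek and Schumaker (2002) bounded the projections onto spaces having such bases. For $m\le3r+1$, de Boor and Jia (1993) showed that the approximation order can fall below $m+1$, and Alfeld and Schumaker (2000) showed that star-supported bases need not exist. Neither result concerns the norm of the projection. The absence of a local basis does not by itself make that norm large, as the additive spaces in Section 7 of Huang (2003) show. Nor is the instability visible in dimension counts, since the classical dimension formula extends to degree $3r+1$ [Wu and Deng (2026)]. Oswald (2008) found unbounded projections onto continuous linear splines, but on triangulations that are not quasi-uniform. We know of no earlier example of instability on quasi-uniform triangulations.

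We write $\mathcal P_m$ for the polynomials of degree at most $m$ in $x=(x_1,x_2)$, and $D_1,D_2$ for the partial derivatives. We set $k=m-r$. The supremum norm over a set $U$ is $\|\cdot\|_{\infty,U}$. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ do not depend on $J$ or $n$, and $J$ is always assumed large. "With high probability" means with probability tending to one.

## 2. Stability of the projection and the pointwise risk.

### 2.1. Results.

We first record the upper bounds. They are not new, but they show what the lower bounds should be compared with.

**THEOREM 2.1.** *For any quasi-uniform sequence, $\Lambda(\Pi)\lesssim J$ and, with high probability, $\Lambda(\Pi_n)\lesssim J$. If $m\ge3r+2$, both bounds hold with $1$ in place of $J$.*

For $r<m\le3r+1$, set

$$L_J=\begin{cases}J,& m\le2r,\\ J/\log J,& 2r+2\le m\le3r+1,\ \text{ or }(r,m)=(1,3),\\ J^{1/m},& m=2r+1,\ r\ge2.\end{cases}$$

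The *three-direction mesh* is a square grid with the northeast diagonal drawn in each square.

**THEOREM 2.2.** *Let $r\ge1$ and $r<m\le3r+1$. There is a quasi-uniform sequence $\Delta_J$, depending only on $r$ and $m$, such that for every design density bounded away from zero and infinity, $\Lambda(\Pi)\gtrsim L_J$ and, under (1.1) and with high probability, $\Lambda(\Pi_n)\gtrsim L_J$. If $m>2r$, then $\Delta_J$ is obtained from the three-direction mesh of width $1/J$ by subdividing a bounded number of triangles at the center of $\mathcal X$.*

In particular, for $C^1$ splines the worst growth is $J^{1-o(1)}$ in degrees two, three and four, while the norm is bounded from degree five on.

Let $\mathcal H_p$ be the unit ball of the Hölder space of order $p>0$ on $\mathcal X$.

**COROLLARY 2.1.** *In the setting of Theorem 2.2, suppose that $\sigma^2(\cdot)$ is bounded away from zero. Then, with high probability,*

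$$\sup_{\mu\in\mathcal H_p}\ \sup_{x\in\mathcal X}E\big[\{\hat\mu(x)-\mu(x)\}^2\,\big|\,X_1,\dots,X_n\big]\gtrsim L_J^2\,(J^{-2p}+n^{-1}).$$

*This remains true if $\mu$ is required to vanish on $[-1/2,1/2]^2$ and $x$ is required to lie within distance $O(1/J)$ of the origin.*

The usual bound for the pointwise risk is $J^{-2p}+J^2/n$, which leads to the rate $n^{-p/(p+1)}$. On our triangulations with $m\le2r$, no choice of $J$ satisfying (1.1) gives a rate better than $n^{-(p-1)/p}$ when $p>1$. When $p\le1$, the maximal risk does not tend to zero. For example, $C^1$ quadratic spline regression need not be uniformly consistent over Lipschitz functions.

**REMARK 2.1.** Theorem 2.2 settles which pairs $(r,m)$ are stable, but it gives the exact order of growth only for $m\le2r$. We do not know whether the logarithm can be removed. For $m=2r+1$ and $r\ge2$, we make no claim that the exponent $1/m$ is best possible.

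### 2.2. A sufficient condition for instability.

In all proofs we dilate by the factor $J$. The domain becomes $[-J,J]^2$, and the triangles have diameters and inradii of order one. Call a triangle *remote* if it does not meet $(-J/2,J/2)^2$.

**CONDITION 2.1.** There are a bounded square $U_0$ not depending on $J$, a linear functional $\lambda$ on $G$ and a spline $s\in G$ such that:

(i) $|\lambda(g)|\lesssim\|g\|_{\infty,U_0}$ for $g\in G$;

(ii) $|\lambda(g)|\lesssim J^{-1}\sum_{\delta\text{ remote}}\|g\|_{\infty,\delta}$ for $g\in G$;

(iii) $\lambda(s)=1$ and $\sum_{\delta\in\Delta_J}\|s\|_{\infty,\delta}^2\lesssim J/L_J$.

By (i) and (ii), a remote ripple of height $O(1/J)$ produces the same normal equations as a function concentrated at the center. Part (iii) ensures that their common solution is not too small. The condition does not involve the design.

**PROPOSITION 2.1.** *For $r\ge1$ and $r<m\le3r+1$, Condition 2.1 holds for a sequence of triangulations of the kind described in Theorem 2.2.*

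This proposition is proved in Sections 3 and 4.

### 2.3. Proofs.

Let $\nu$ be $J^2$ times the theoretical or the empirical distribution of $JX$. Let $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\Pi_\nu$ be the corresponding inner product, norm and projection. On a reference triangle, fix a nonzero $C^\infty$ function with values in $[0,1]$ and support in the interior. Let $b_\delta$ be its image under an affine map onto the triangle $\delta$.

**LEMMA 2.1.** *For the theoretical measure, and with high probability for the empirical measure,*

$$\nu(\delta)\lesssim1\quad\text{and}\quad\int q^2b_\delta\,d\nu\gtrsim\|q\|_{\infty,\delta}^2,\qquad\delta\in\Delta_J,\ q\in\mathcal P_m.$$

*Consequently $\|g\|^2\asymp\sum_\delta\|g\|_{\infty,\delta}^2$ on $G$, and $\Pi_\nu$ is well defined.*

**PROOF.** The theoretical measure has a density bounded above and below, so the claim follows from the equivalence of norms on $\mathcal P_m$. On each triangle, the two left sides are determined by the integrals of a fixed number of bounded functions supported on that triangle. By Bernstein's inequality, the empirical and theoretical values of such an integral differ by more than $\varepsilon$ with probability at most $2\exp(-c_\varepsilon n/J^2)$. There are $O(J^2)$ triangles, so (1.1) completes the proof. □

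**PROOF OF THEOREM 2.1.** By Lemma 2.1, $\|\Pi_\nu f\|_\infty\lesssim\|\Pi_\nu f\|\le\|f\|\lesssim J\|f\|_\infty$.

For $m\ge3r+2$, Davydov and Schumaker (2002) construct a basis of $G$ whose members are supported on a bounded number of rings of triangles around a vertex. After normalization it is stable in $L_2$, with constants depending only on $m$ and the smallest angle. By Lemma 2.1, its Gram matrix $H$ for $\nu$ has spectrum in a fixed interval $[c,C]\subset(0,\infty)$. The entries of $H$ vanish for basis functions with disjoint supports. The series $H^{-1}=C^{-1}\sum_{j\ge0}(I-H/C)^j$ therefore shows that the entries of $H^{-1}$ decay exponentially in the distance between the supports. The basis functions are uniformly bounded, and a bounded number of them meet each unit square. Hence $H^{-1}$ has bounded absolute row sums, and $\Lambda(\Pi_\nu)\lesssim1$. □

**PROOF OF THEOREM 2.2.** We use Proposition 2.1. By (ii) and the Hahn–Banach theorem,

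$$\lambda(g)=\sum_{\delta\text{ remote}}\lambda_\delta(g|_\delta),$$

where the $\lambda_\delta$ are functionals on $\mathcal P_m$ with $|\lambda_\delta(q)|\lesssim J^{-1}\|q\|_{\infty,\delta}$. By Lemma 2.1 there is a $q_\delta\in\mathcal P_m$ such that $\lambda_\delta(q)=\int qq_\delta b_\delta\,d\nu$ for all $q$. Taking $q=q_\delta$ shows that $\|q_\delta\|_{\infty,\delta}\lesssim1/J$.

Set $\psi=\sum q_\delta b_\delta$ and $f=\Pi_\nu\psi$. Then $\|\psi\|_\infty\lesssim1/J$, and $\langle f,g\rangle=\lambda(g)$ for $g\in G$. By (i), (iii) and the Cauchy–Schwarz inequality,

$$\|f\|_{\infty,U_0}\gtrsim\lambda(f)=\|f\|^2\ge\frac{\lambda(s)^2}{\|s\|^2}\gtrsim\frac{L_J}{J}. \tag{2.1}$$

Thus $\Lambda(\Pi_\nu)\gtrsim L_J$. □

**PROOF OF COROLLARY 2.1.** Construct $\psi$ for the empirical measure. Its derivatives of each fixed order are $O(1/J)$. For a small constant $c$, the function $\mu(x)=cJ^{1-p}\psi(Jx)$ therefore belongs to $\mathcal H_p$, and it vanishes on $[-1/2,1/2]^2$. By (2.1) there is a point $x\in J^{-1}U_0$ with $|\tilde\mu(x)|\gtrsim L_JJ^{-p}$.

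Write $\hat\mu(x)=\sum_ia_iY_i$. Since $\|\mu\|_\infty\lesssim J^{-p}$, we have $\sum_i|a_i|\gtrsim L_J$. Hence $\sum_ia_i^2\gtrsim L_J^2/n$, which gives the required bound for the conditional variance. □

## 3. Degrees $m\le2r$.

In this section we prove Proposition 2.1 when $m\le2r$, that is, when $2k\le m$. We use the fact that $D_1^kD_2^k$ annihilates the jumps of a spline across horizontal and vertical edges. A similar rigidity of splines on rectangular grids underlies the results of de Boor and DeVore (1983).

### 3.1. Splines described by their jumps.

We use the same letter for a line and for a nonzero affine function vanishing on it. Two members of $\mathcal P_m$ join with smoothness $C^r$ along a line $\ell$ exactly when their difference lies in

$$I_\ell=\ell^{r+1}\mathcal P_{k-1}.$$

A *chain* is a locally finite family of oriented segments, each carrying a member of $I_\ell$, where $\ell$ is the line containing the segment. The *boundary* of the chain assigns to each point the sum of the polynomials on the segments ending there, minus the sum on the segments starting there.

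The jumps of a spline across the interior edges, taken as left minus right, form a chain whose boundary vanishes at every interior vertex. Conversely, on a triangulated square or plane, any such chain on the interior edges consists of the jumps of a spline. This spline is recovered by adding jumps along paths, and it is unique up to a member of $\mathcal P_m$. This is the smoothing cofactor description of splines; see Chui (1988).

A *load* at a point is a member of $\mathcal P_m$ whose derivatives of order at most $r$ vanish there. The *total* of a finite system of loads is their sum, and the system is *balanced* if its total is zero.

The $(r+1)$st powers of $r+2$ pairwise nonproportional binary linear forms span the binary forms of degree $r+1$. This gives three facts.

(F1) If $\ell_1,\dots,\ell_{r+2}$ are distinct lines through a point, every load at that point lies in $\sum_iI_{\ell_i}$.

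(F2) If $\ell_1,\dots,\ell_{r+2}$ are distinct vertical lines, $\sum_iI_{\ell_i}$ consists of all members of $\mathcal P_m$ of degree less than $k$ in $x_2$. The same holds with the coordinates interchanged.

(F3) Every member of $\mathcal P_m$ is the total of a system of loads at any $r+2$ given collinear points.

For (F3), take the points to be $(0,c_i)$. The polynomials $x_1^j(x_2-c_i)^{r+1-j}$ span $\mathcal P_{r+1}$, and we multiply them by $\mathcal P_{k-1}$.

The following lemma is proved in the Appendix.

**LEMMA 3.1.** *Let $U$ be a simple polygon, and let $S$ be a finite subset of its boundary containing its corners. There is a triangulation of $U$, with $S$ as its set of boundary vertices, such that every balanced system of loads on $S$ is the boundary of a chain on the interior edges. The chain can be chosen to depend linearly on the loads. The edges can be required to cover finitely many given segments in $U$ that meet the boundary of $U$ only in $S$.*

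### 3.2. The triangulation.

Set $K=r+2$, $\eta=1/(2K+3)$ and $a=(K+1)\eta$. Divide $[-J,J]^2$ into unit squares, called *blocks*. Mark the points that divide each side of each block into $2K+3$ equal segments, and call the middle segment the *gate* of that side. There are $r+2$ marked points strictly between a gate and either adjacent corner.

In $[0,1]^2$ consider the two bands

$$\{a\le x_2-x_1\le a+\eta\},\qquad\{a\le x_2-2K\eta\min(x_1,1-x_1)\le a+\eta\}.$$

The first joins the left gate to the top gate, and the second joins the left gate to the right gate. Cut the first along the lines $x_1\in\eta\mathbb Z$ and $x_2\in\eta\mathbb Z$. Cut the second along the lines $x_1\in(2K)^{-1}\mathbb Z$ and $x_2\in\eta\mathbb Z$. Each band becomes a sequence of right triangles in which consecutive triangles share a horizontal or a vertical edge. We call these shared edges *rungs*. In either band the vertical rungs lie on at least $r+3$ lines, and the horizontal rungs on at least $r+2$ lines.

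The complement of either band in the block consists of two polygons, the *banks*. Triangulate each bank by Lemma 3.1, taking for $S$ the marked points and band vertices on its boundary.

Now pass through all the blocks row by row from the bottom, alternately to the right and to the left, starting and ending at gates on the boundary of the square. Use the second pattern where the path is straight, and a reflected copy of the first where it turns. This triangulates $[-J,J]^2$, and the bands join to form one corridor.

Finally we modify the block $[0,1]^2$, which carries the second pattern. Let $e$ be its rung on the line $x_1=1/(2K)$, with lower end $v$ and upper end $w$. The only other rung at $w$ is horizontal. Before triangulating the upper bank, remove from it a fan of $r+3$ triangles with apex $w$ that fills the angle at $w$. In this way $w$ is joined to $r+2$ nearby points of the bank by edges on distinct lines. Apply Lemma 3.1 to the rest of the bank, with these points replacing $w$ in $S$.

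Then move $w$ to the right by $t\eta$, where

$$l=\max(0,\,r+1-2k),\qquad\kappa=m+1-2k-l,\qquad t^\kappa=J^{-l-1}.$$

Note that $1\le\kappa\le k\le r$. All rungs except $e$ stay on their lines. Since $t\to0$ and only finitely many patterns occur, the triangulations are quasi-uniform.

### 3.3. Proof of Proposition 2.1 for $m\le2r$.

In formulas for polynomials we take the origin at $v$, so that $e$ lies on the line $x_1-tx_2=0$. Let $\mathcal D=D_1^kD_2^k$. This operator annihilates $I_\ell$ for every horizontal or vertical line $\ell$. Hence, for $g\in G$, the function $\mathcal Dg$ is a single polynomial $\pi_g^-$ on the part of the corridor before $e$, and a single polynomial $\pi_g^+$ on the part after $e$. Define

$$\lambda(g)=t^{-\kappa}D_1^l(\pi_g^+-\pi_g^-)(v).$$

*Verification of* (i). On crossing $e$, the spline $g$ changes by $(x_1-tx_2)^{r+1}q$, where the coefficients of $q$ are $O(\|g\|_{\infty,U_0})$ and $U_0$ is the modified block. Thus $t^\kappa\lambda(g)$ is a fixed multiple of the coefficient of $x_1^{k+l}x_2^k$ in this product. Only the homogeneous part of $q$ of degree $2k+l-r-1=k-\kappa$ contributes. At least $\kappa$ factors $x_2$ must therefore come from $(x_1-tx_2)^{r+1}$, and each brings a factor $t$. This proves (i).

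*Verification of* (ii). The midpoints of the interior vertical gates in the rows lying in the top quarter of the square form a rectangular grid of $\asymp J^2$ points. Each grid point $z$ lies in a remote triangle $\delta$ of the corridor, and $|\pi_g^+(z)|\lesssim\|g\|_{\infty,\delta}$. For polynomials of bounded degree in $x/J$, the average absolute value over this grid is uniformly equivalent to any fixed norm, since it is a Riemann sum for an $L_1$ norm over a rectangle. Therefore

$$|D_1^l\pi_g^+(v)|\lesssim J^{-l-2}\sum_z|\pi_g^+(z)|.$$

The bottom quarter gives the same bound for $\pi_g^-$. Multiplication by $t^{-\kappa}=J^{l+1}$ gives (ii).

*Verification of* (iii). Set $q_0=(x_1-tx_2)^{r+1}x_2^{k-\kappa}$. Its coefficient of $x_1^{k+l}x_2^k$ is $\binom{r+1}{\kappa}(-t)^\kappa$. So $\lambda(s)$ is a fixed nonzero constant for any spline $s$ that changes by $q_0$ on crossing $e$. Also $\mathcal Dq_0$ is homogeneous of degree $l$ with coefficients $O(t^\kappa)$. Hence $\mathcal Dq_0=O(1/J)$ on the whole square.

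Assign the zero polynomial to every gate of the corridor before $e$. To every gate after $e$, assign an $f\in\mathcal P_m$ such that $\mathcal Df=\mathcal Dq_0$ and $f=O(1/J)$ on the adjacent blocks. This is possible because $\mathcal D$ maps $\mathcal P_m$ onto $\mathcal P_{m-2k}$ and commutes with translations.

Consider a block with polynomial $f$ at its entrance and $f'$ at its exit. The difference $f'-f$, or $f'-f-q_0$ in the modified block, is annihilated by $\mathcal D$. It is thus the sum of a polynomial of degree less than $k$ in $x_1$ and one of degree less than $k$ in $x_2$. By (F2) it is a sum of admissible jumps across the horizontal and vertical rungs. Together with $q_0$ on $e$ in the modified block, these jumps lead from $f$ to $f'$. They form a chain whose boundary has total $f'-f$ on the right-hand bank and $f-f'$ on the left-hand bank.

For each gate, use (F3) to choose loads at the $r+2$ marked points on its right-hand side, with total equal to the polynomial of the gate. On the right-hand bank of a block, take the exit loads, minus the entrance loads, minus the loads left by the rungs. This system is balanced, so it is the boundary of a chain inside the bank. Treat the left-hand banks in the same way, with the signs of the gate loads reversed. In the modified block, first transfer the load at $w$ along the edges of the fan by (F1). This transfer is bounded uniformly for small $t$.

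Add all these chains. The rung loads are cancelled within each block, and the gate loads of consecutive blocks cancel each other. The sum therefore consists of the jumps of a spline $s\in G$, which we normalize to vanish at the start of the corridor. At each gate, $s$ agrees with the assigned polynomial. Within a block it differs from that polynomial by a bounded number of jumps, each controlled linearly by $f$, $f'$ and, in the modified block, $q_0$.

Thus $s=O(1)$ in the modified block and $s=O(1/J)$ in the other $O(J^2)$ blocks. It follows that $\sum_\delta\|s\|_{\infty,\delta}^2\lesssim1$. Dividing $s$ by $\lambda(s)$ gives (iii). □

## 4. Degrees $2r+1\le m\le3r+1$.

In this section $r+1\le k\le2r+1$. We work on the three-direction mesh with vertex set $\mathbb Z^2$. Its edges are parallel to $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(-1,-1)$. The derivative along $e_3$ is $D_3=-D_1-D_2$. Let $G_0$ be the space of $C^r$ splines of degree $m$ on this mesh.

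### 4.1. A conserved quantity.

Let $\mathcal L$ be the space of triples $P=(P_1,P_2,P_3)$ of homogeneous constant-coefficient differential operators of order $m$ such that

$$P_1+P_2+P_3=0,\qquad D_a^k\text{ divides }P_a,\quad a=1,2,3.$$

For $C^1$ quartics an example is

$$\big(D_1^3(D_3-D_2),\ D_2^3(D_1-D_3),\ D_3^3(D_2-D_1)\big).$$

Such triples give linear dependencies among the smoothness conditions on a periodic spline. They are closely related to the obstruction to full approximation order found by de Boor and Jia (1993).

**LEMMA 4.1.** *There is a $Q\in\mathcal L$ such that $Q_2-D_2^m$ is divisible by $D_1$. If $m=3r+1$, then $\dim\mathcal L=1$.*

**PROOF.** By counting dimensions, there are polynomials $\alpha,\beta$ of degree at most $r$, not both zero, such that $z^{2r+1}$ divides $\alpha(z)+(1+z)^k\beta(z)$. This sum is nonzero because $k>r$.

If $\alpha(0)=0$, then $\beta(0)=0$. Division by $z$ would then give a nonzero polynomial in $1+z$ with at most $2r$ terms and a zero of order at least $2r$ at $1+z=1$. This contradicts Descartes' rule of signs. We may thus take $\alpha(0)=1$, and this normalization determines $\alpha$ and $\beta$.

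With $z=D_1/D_2$, set $Q_2=D_2^m\alpha(z)$, $Q_3=D_2^m(1+z)^k\beta(z)$ and $Q_1=-Q_2-Q_3$. Then $Q\in\mathcal L$ because $k\le2r+1$. When $k=2r+1$, every member of $\mathcal L$ arises from such a pair $\alpha,\beta$. □

Fix this $Q$. For a spline $g$ and a mesh edge oriented along $e_a$, the constant $Q_ag$ is the same on the two adjacent triangles, because $D_a^k$ annihilates the jump. Call it the *flux* along the edge, and change its sign when the edge is reversed. The fluxes around a mesh triangle add up to $\pm(Q_1+Q_2+Q_3)g=0$.

An *exterior spline* is a spline on the part of the mesh outside some square $(-R,R)^2$, where $R$ is an integer. Its *circulation* $\lambda(g)$ is the sum of the fluxes counterclockwise around $[-j,j]^2$, computed from the triangles just outside this square. It does not depend on the integer $j\ge R$, and it vanishes for $g\in G_0$.

**LEMMA 4.2.** *Suppose there is an exterior spline $s$ with $\lambda(s)\ne0$ such that the sum of $\|s\|_{\infty,\delta}^2$ over its triangles in $[-J,J]^2$ is $O(J/L_J)$. Then Proposition 2.1 holds for the given $r$ and $m$.*

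**PROOF.** Let $U=[-R,R]^2$. The jumps of $s$ across the edges not contained in $U$ form a chain whose boundary is a system of loads at the lattice points of $\partial U$. Each load is the difference of the polynomial pieces of $s$ along two consecutive edges of $\partial U$, so the system is balanced. Cancel it by a chain inside $U$, using Lemma 3.1 with the mesh edges inside $U$ as the given segments. The resulting spline on the plane has the same jumps as $s$ outside $U$. After adding a polynomial, it extends $s$.

Let $\Delta_J$ be the restriction of this fixed refinement of the mesh to $[-J,J]^2$. For $g\in G$, the circulation can be computed with any $R\le j<J$. Taking $j=R$ gives (i) of Condition 2.1. Averaging over $J/2\le j<J$ gives (ii). The spline $s/\lambda(s)$ gives (iii). □

It remains to construct exterior splines with nonzero circulation and small norm. The next two lemmas do this, and so complete the proof of Proposition 2.1.

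**LEMMA 4.3.** *For $2r+1\le m\le3r+1$ there is an exterior spline with nonzero circulation for which the sum in Lemma 4.2 is $O(J^{1-1/m})$.*

**LEMMA 4.4.** *If $2r+2\le m\le3r+1$ or $(r,m)=(1,3)$, there is an exterior spline $s$ with nonzero circulation and $s(x)=O(1/|x|)$. For this spline the sum in Lemma 4.2 is $O(\log J)$.*

### 4.2. Proof of Lemma 4.3.

We start with a spline supported on a half-strip and then widen the strip gradually. The polynomials $(y-j)^m$, $0\le j\le m$, span the univariate polynomials of degree at most $m$. So there are constants $c_j$ such that

$$f(y)=\frac{y_+^{m-1}}{(m-1)!}+\sum_{j=0}^mc_j\frac{(y-j)_+^m}{m!}$$

vanishes for $y\ge m$. Necessarily $\sum_jc_j=0$. The function $f$ is of class $C^{m-2}$, and $m-2\ge r$. The only jump of $f^{(m-1)}$ is a unit jump at zero, so the values of $f^{(m)}$ on the unit intervals add up to $-1$. Hence $F(x)=f(x_2)\operatorname{ind}(x_1>0)$ is an exterior spline with circulation $-1$.

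Let $\nabla$ be the backward difference, and let $N_j=\nabla^jy_+^{j-1}/(j-1)!$ be the cardinal B-spline of order $j$. Since $\sum_jc_j=0$, the function $\nabla^mf$ is $N_m$ plus a finite combination of integer translates of $N_{m+1}$.

Let $M_{a,b,c}$ be the box spline with directions $e_1,e_2,-e_3$ repeated $a,b,c\ge1$ times. It is a compactly supported piecewise polynomial on the mesh, of degree $a+b+c-2$ and smoothness $a+b+c-2-\max(a,b,c)$. It satisfies $\sum_iM_{a,b,c}(x_1-i,x_2)=N_{b+c}(x_2)$. See Chapter I of de Boor, Höllig and Riemenschneider (1993). In particular, $M_{2,r,k}$ and $M_{1,r+1,k}$ belong to $G_0$. So there is a compactly supported $B\in G_0$ with

$$\sum_iB(x_1-i,x_2)=\nabla^mf(x_2). \tag{4.1}$$

Let $h(j)=\binom{j+m-1}{m-1}$ for $j\ge0$ and $h(j)=0$ for $j<0$. Then $\nabla^mh$ is the unit mass at zero. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $i\ge1$ set $\omega_i=i^{1/m}$ and $u_i(j)=h(j)\chi(j/\omega_i)$. Define

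$$s(x)=F(x)-\sum_{i\ge1}\sum_ju_i(j)B(x_1-i,x_2-j).$$

The double sum is locally finite and belongs to $G_0$, so $\lambda(s)=-1$.

For large $i$, consider the column $i\le x_1\le i+1$. There $s$ vanishes outside $O(\omega_i)$ triangles. Only indices $i'=i+O(1)$ contribute to the double sum, and for these

$$|u_{i'}(j)-u_i(j)|\lesssim\omega_i^{m-1}/i=1/\omega_i.$$

Replacing $u_{i'}$ by $u_i$ and using (4.1), we obtain

$$s(x)=\sum_j\nabla^m(h-u_i)(j)\,f(x_2-j)+O(1/\omega_i).$$

The sequence $h-u_i$ is a fixed polynomial of degree $m-1$ multiplied by $1-\chi(j/\omega_i)$, so its $m$th differences are $O(1/\omega_i)$. Thus $s=O(1/\omega_i)$ in the column, and the column contributes $O(1/\omega_i)$ to the sum of squares. Summing over $i\le J$ completes the proof. □

### 4.3. The smoothness conditions as difference equations.

To prove Lemma 4.4 we use the translation invariance of the mesh. Identify a piecewise polynomial $g$ with the sequence $(g_i^-,g_i^+)$, $i\in\mathbb Z^2$, with values in $V=\mathcal P_m\times\mathcal P_m$. Here $g_i^-$ and $g_i^+$ are the pieces of $g(\cdot+i)$ on the lower and upper triangles of $[0,1]^2$. For $a=1,2$ define

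$$(\zeta_au)_i=u_{i-e_a}-u_i,\qquad E_a=(1+\zeta_a)e^{D_a}.$$

Let $I_a$ denote $I_\ell$ for the line through the origin in direction $e_a$. Then $g\in G_0$ exactly when, at every $i$,

$$g^--E_2g^+\in I_1,\qquad E_1g^--g^+\in I_2,\qquad g^--g^+\in I_3.$$

From now on, differential operators are taken modulo terms of order greater than $m$. Let $W_a$ be the space of operators $T$ with $(Tq)(0)=0$ for all $q\in I_a$. Equivalently, for each $j>r$, the homogeneous part of $T$ of order $j$ is divisible by $D_a^{j-r}$. Set $W=W_1\times W_2\times W_3$. The smoothness conditions say that

$$C(\zeta;P)g:=\big[(P_1+E_1P_2+P_3)g^--(E_2P_1+P_2+P_3)g^+\big](0)=0,\qquad P\in W.$$

We also regard $\zeta=(\zeta_1,\zeta_2)$ as a pair of real variables. Then $C(\zeta;P)$ is a functional on $V$ that depends polynomially on $\zeta$.

Two families of triples are special. For $Z\in W_0:=W_1\cap W_2\cap W_3$, the triple

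$$K_\zeta Z=\big((E_1-1)Z,\ (E_2-1)Z,\ (1-E_1E_2)Z\big)$$

lies in $W$, and substitution gives $C(\zeta;K_\zeta Z)=0$. For $P\in\mathcal L$,

$$C(\zeta;P)g=\zeta_1P_2g^--\zeta_2P_1g^+. \tag{4.2}$$

Choose a complement $W'$ of $\mathcal L+K_0W_0$ in $W$. Let $A(\zeta)$ be the matrix whose rows are the functionals $C(\zeta;P)$, with $P$ running through a basis of $W'$ and a basis of $\mathcal L$. For small $\zeta$ we still have $W=W'+\mathcal L+K_\zeta W_0$, so these rows imply all the smoothness conditions. A polynomial identity valid for small $\zeta$ holds identically. We conclude:

(F4) If a $V$-valued polynomial $w(\zeta)$ satisfies $A(\zeta)w(\zeta)\equiv0$, then $w(\zeta)u\in G_0$ for every scalar sequence $u$.

Let $A^\circ$ be the matrix obtained from $A(0,\tau)$ by dividing the rows (4.2) by $-\tau$ and letting $\tau\to0$. Its rows are $C(0;P)$ for $P$ in the basis of $W'$, and $g\mapsto P_1g^+$ for $P$ in the basis of $\mathcal L$.

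**LEMMA 4.5.** *Under the assumptions of Lemma 4.4, the rows of $A^\circ$ are linearly independent.*

**PROOF.** Suppose that $C(0;P)g+P_1'g^+=0$ on $V$, where $P\in W$ and $P'\in\mathcal L$. We must show that $P'=0$ and $P\in\mathcal L+K_0W_0$. The assumption is equivalent to

$$P_1+e^{D_1}P_2+P_3=0,\qquad(e^{D_2}-1)P_1-(e^{D_1}-1)P_2=P_1'.$$

Let $T=(T_1,T_2,T_3)$ be the homogeneous part of $P$ of lowest order. Then $T_1+T_2+T_3=0$. If this order is less than $m-1$, we also have $D_2T_1=D_1T_2$. In that case $T_a=D_aZ$ for a homogeneous operator $Z$. It lies in $W_0$, because $D_aZ\in W_a$ implies $Z\in W_a$. Subtracting $K_0Z$ from $P$ raises the lowest order and preserves the equations.

We may therefore assume that $P$ has only terms of orders $m-1$ and $m$. Its part $T$ of order $m-1$ satisfies

$$T_1+T_2+T_3=0,\qquad D_2T_1-D_1T_2=P_1',\qquad D_a^{k-1}\text{ divides }T_a.$$

Since $D_1^k$ divides $P_1'$, both $T_2$ and $T_3$ are divisible by $D_1^{k-2}$. We show that $P_1'=0$ in each of three cases.

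If $k>r+2$, then $T_2$ and $T_3$ have factors of order $2k-3>m-1$. Hence $T=0$ and $P_1'=0$.

If $k=r+2$, the divisibility conditions force

$$T_2=cD_1^rD_2^{r+1},\qquad T_3=-cD_1^r(D_1+D_2)^{r+1}$$

for a constant $c$. The coefficient of $D_1^{r+1}D_2^{r+1}$ in $D_2T_1-D_1T_2$ is then $rc$. It must vanish because $D_1^{r+2}$ divides $P_1'$. Since $r\ge1$, we get $c=0$ and $P_1'=0$.

If $(r,m)=(1,3)$, then $P_1'=D_2T_1-D_1T_2=D_1T_3-D_3T_1$ has order three and is divisible by $D_1^2D_2D_3$. Again it is zero.

Now $P_2'=-P_3'$ is divisible by $D_2^kD_3^k$, and $2k>m$. Hence $P'=0$. One more subtraction of some $K_0Z$ removes $T$, and what remains of $P$ lies in $\mathcal L$. □

### 4.4. Proof of Lemma 4.4.

Let $w_0\in V$ have both components equal to the Bernoulli polynomial of degree $m$ in $x_2$. The constant sequence $w_0$ represents the periodic Bernoulli function, which is of class $C^{m-2}$ and so belongs to $G_0$. Since $P_1$ annihilates functions of $x_2$ for $P\in\mathcal L$, we have $A^\circ w_0=0$. On the other hand, $Q_2w_0^-=m!$.

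By Lemma 4.5, some set of columns of $A^\circ$ forms an invertible square matrix. Let $A_1(\zeta)$ consist of the same columns of $A(\zeta)$. Define

$$w(\zeta)=\{\det A_1(\zeta)\}\,w_0-\{\operatorname{adj}A_1(\zeta)\}A(\zeta)w_0,$$

where the second term is placed in the chosen coordinates. Then $A(\zeta)w(\zeta)\equiv0$.

Let $d=\dim\mathcal L$. By Cramer's rule, $\det A_1$ and the entries of the second term are determinants with $d$ rows that are linear and homogeneous in $\zeta$. Hence $w$ has no terms of degree less than $d$. Since $A^\circ w_0=0$, we also have

$$\lim_{\tau\to0}\tau^{-d}w(0,\tau)=cw_0,\qquad c\ne0. \tag{4.3}$$

By (4.2), $\zeta_1Q_2w^-(\zeta)=\zeta_2Q_1w^+(\zeta)$. So there is a scalar polynomial $\phi$ such that

$$Q_1w^+(\zeta)=\zeta_1\phi(\zeta),\qquad Q_2w^-(\zeta)=\zeta_2\phi(\zeta). \tag{4.4}$$

It has no terms of degree less than $d-1$. By (4.3), its coefficient of $\zeta_2^{d-1}$ is not zero.

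We now apply $w(\zeta)$ to a multivalued sequence, as in the construction of dislocations in elasticity. For $i=(i_1,i_2)\ne0$ let

$$u_i=i_2^{d-1}\arg i,\qquad s=w(\zeta)u.$$

Any two local branches of $u$ differ by a multiple of $i_2^{d-1}$, which $w(\zeta)$ annihilates. Thus $s$ is single valued outside a bounded set. Smoothness is a local property, so (F4) shows that $s$ is an exterior spline. The derivatives of $x_2^{d-1}\arg x$ of order $d$ or more are $O(1/|x|)$. Hence $s(x)=O(1/|x|)$.

Attach the value $(\phi(\zeta)u)_i$ to the vertex $i+(1,1)$. By (4.4), the flux of $s$ along a horizontal or vertical edge is the value at its start minus the value at its end. After one turn around the origin, $u$ has increased by $2\pi i_2^{d-1}$. Therefore

$$\lambda(s)=-2\pi\,\phi(\zeta)\,i_2^{d-1}.$$

Only the term $\zeta_2^{d-1}$ of $\phi$ contributes to the right side, so $\lambda(s)\ne0$. □

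## 5. A fixed smooth regression function.

The functions used in Section 2 oscillate on the scale of the mesh. In this section we show that, in the degree just below the threshold, the same loss occurs for a single smooth function.

**THEOREM 5.1.** *Let $r\ge1$ and $m=3r+1$. Let $X$ be uniform on $\mathcal X$, assume (1.1), and let $\Delta_J$ be the triangulations of Theorem 2.2. There is a $\mu\in C^\infty(\mathcal X)$, vanishing on $[-1/2,1/2]^2$, such that $\rho_n\lesssim J^{-m}$ while, for a constant $C$ and with high probability,*

$$\sup_{|x|\le C/J}|\tilde\mu(x)-\mu(x)|\gtrsim\frac{J^{1-m}}{\log J}.$$

By (1.2) and Theorem 2.1, the ratio of the bias to $\rho_n$ is at most of order $J$. The theorem reaches this order up to a logarithm. Thus the bias bound in Theorem 5.1 of Huang (2003) cannot be extended to spaces without a stable local basis, even if its constant is allowed to depend on $\mu$.

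**PROOF OF THEOREM 5.1.** We keep the notation of Section 4, and $\|\cdot\|$ now denotes the theoretical norm. By Lemma 4.1, $A$ has just one row of the form (4.2). We place it last and take $P=Q$ in it. Let $\|\lambda\|$ be the norm of the circulation as a functional on $(G,\|\cdot\|)$. Condition 2.1(iii) gives

$$\|\lambda\|^2\gtrsim1/\log J. \tag{5.1}$$

For a smooth, compactly supported $\varphi$, set $\varphi_J(x)=\varphi(x/J)$. Let $v[\varphi]$ be the piecewise polynomial obtained by projecting $\varphi_J$ onto $\mathcal P_m$ in $L_2$ on each triangle of the unrefined mesh. By Taylor's theorem, $v[\varphi]-\varphi_J=O(J^{-m-1})$. The jumps of $v[\varphi]$ are of the same order.

*Step 1: approximation.* We show that

$$\inf_{g\in G_0}\|\varphi_J-g\|_\infty\lesssim J^{-m}\|\varphi\|_{C^{m+1}}. \tag{5.2}$$

Approximation orders on this mesh are a classical subject [see Jia (1986)]; we give an argument for completeness.

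Form $\tilde A(\zeta)$ by replacing the last row of $A(\zeta)$ with the two rows $g\mapsto Q_1g^+$ and $g\mapsto Q_2g^-$. The rows of $\tilde A(0)$ are independent, by Lemma 4.5 and because $w_0$ is annihilated by all of them but the last. Choose a square submatrix $\tilde A_1$ of full size with $\det\tilde A_1(0)\ne0$. Choose a polynomial $b(\zeta)$ such that $b\det\tilde A_1-1$ has no terms of degree less than $m$. With $v=v[\varphi]$, set

$$g=b\,\{(\det\tilde A_1)v-(\operatorname{adj}\tilde A_1)\tilde Av\},$$

where the second term is again placed in the chosen coordinates. The matrix applied to $v$ is annihilated by $\tilde A$, and hence by $A$. So $g\in G_0$ by (F4). Both $\tilde Av$ and the $m$th differences of $v$ are $O(J^{-m})$. Hence $g-v=O(J^{-m})$, which proves (5.2).

*Step 2: an exact identity.* Give $V$ the inner product induced by $\nu$ on the unit square. Let $A^*$ be the adjoint of $A$ as an operator on sequences, and set $H=AA^*$. The entries of $H$ are commuting finite combinations of shifts, and we expand them in powers of $\zeta$.

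The last row of $A$ and the last column of $A^*$ vanish at $\zeta=0$. This has two consequences. First, $\det H$ is a quadratic form $\Gamma(\zeta)$ plus terms of higher order. Second, all entries of $\operatorname{adj}H$ vanish at $\zeta=0$, except the last diagonal entry $c_0$. This entry is a Gram determinant, and $c_0>0$ by Lemma 4.5.

Let $\chi$ be smooth, with compact support in $(-1,1)^2$, and equal to $-x_1x_2^m/m!$ on $[-3/4,3/4]^2$. Set $v=v[\chi]$ and $y=(\operatorname{adj}H)Av$. The matrix $(\det H)I-A^*(\operatorname{adj}H)A$ is annihilated by $A$, and it becomes polynomial in $\zeta$ after multiplication by a shift. By (F4),

$$(\det H)v=g_0+A^*y,\qquad g_0\in G_0. \tag{5.3}$$

On and near the middle square $[-J/2,J/2]^2$, the function $\chi_J$ is a polynomial of degree $m+1$. There $\chi_J-v$ is periodic, so the sequence $Av$ is constant. By (4.2), its last component equals

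$$(D_2Q_1-D_1Q_2)\chi_J=J^{-m-1}.$$

On the middle square, therefore, $y=(0,\dots,0,c_0J^{-m-1})$ and $A^*y=0$.

Given $g\in G$, let $g'$ equal $g$ outside the subdivided square and zero inside it. Since $y$ vanishes near the boundary of $[-J,J]^2$,

$$\langle A^*y,g\rangle=\langle A^*y,g'\rangle=\sum_iy_i\cdot(Ag')_i.$$

Only indices near the subdivided square contribute, because $g'$ satisfies the smoothness conditions elsewhere. The sum of (4.2), applied to $g'$, over a box containing these indices telescopes to $-\lambda(g)$. Hence

$$\langle A^*y,g\rangle=-c_0J^{-m-1}\lambda(g),\qquad g\in G. \tag{5.4}$$

Let $\xi=(\det H)\chi_J$, where the shifts now act on a smooth function. The trianglewise projection of $\xi$ is $(\det H)v$. On the middle square $\xi$ is a polynomial of degree at most $m-1$, and so it equals this projection there. It follows that $\xi-(\det H)v$ is orthogonal to $G$. The restriction of $g_0$ to $[-J,J]^2$ belongs to $G$, and $\lambda(g_0)=0$. So (5.3) and (5.4) give

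$$\lambda(\Pi\xi)=-c_0J^{-m-1}\|\lambda\|^2. \tag{5.5}$$

*Step 3: the function $\mu$.* Set $\mu_0=\Gamma(D_1,D_2)\chi$. By Taylor's theorem,

$$J^2\xi(x)=\mu_0(x/J)+J^{-1}\varphi(x/J),$$

where $\varphi$ depends on $J$ but is compactly supported and bounded in $C^{m+1}$. By (5.2), the $L_2$ distance on $[-J,J]^2$ from $\varphi_J$ to $G_0$ is $O(J^{1-m})$. Since $\lambda$ vanishes on $G_0$, it follows that $|\lambda(\Pi\varphi_J)|\lesssim J^{1-m}\|\lambda\|$.

Let $\mu$ be $\mu_0$ minus the polynomial of degree at most $m-1$ with which $\mu_0$ agrees on $[-1/2,1/2]^2$, and write $\mu_J(x)=\mu(x/J)$. Polynomials of this degree belong to $G_0$. So (5.2) gives $\rho_n\lesssim J^{-m}$, and (5.5) and (5.1) give

$$\lambda(\Pi\mu_J)=-c_0J^{1-m}\|\lambda\|^2\{1+o(1)\}. \tag{5.6}$$

*Step 4: the empirical projection.* Let $e=\mu_J-\Pi\mu_J$. Then $\|e\|\lesssim J^{1-m}$ and $\Pi_n\mu_J-\Pi\mu_J=\Pi_ne$. Let $\{\phi_j\}$ be an orthonormal basis of $G$. Since $\|g\|_\infty\lesssim\|g\|$ on $G$, we have $\sum_j\phi_j^2\lesssim1$. The empirical inner products $\langle e,\phi_j\rangle_n$, normalized as in Section 2.3, have mean zero. Hence

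$$E\sum_j\langle e,\phi_j\rangle_n^2\le\frac{J^2}{n}\int e^2\sum_j\phi_j^2\,d\nu\lesssim\frac{J^2}{n}\|e\|^2.$$

By Lemma 2.1, with high probability,

$$\|\Pi_ne\|^2\lesssim\langle e,\Pi_ne\rangle_n\le\|\Pi_ne\|\Big(\sum_j\langle e,\phi_j\rangle_n^2\Big)^{1/2}.$$

It follows that $\lambda(\Pi_ne)=O_P(Jn^{-1/2}J^{1-m}\|\lambda\|)$. By (1.1) and (5.1), $Jn^{-1/2}=o(\|\lambda\|)$, so this term is negligible compared with (5.6). Thus $|\lambda(\Pi_n\mu_J)|\gtrsim J^{1-m}/\log J$ with high probability. Since $\mu_J$ vanishes on $U_0$, Condition 2.1(i) completes the proof. □

## APPENDIX: BALANCED LOADS ARE BOUNDARIES OF CHAINS

In this Appendix we prove Lemma 3.1. The language of loads comes from the analogy between splines and bar frameworks. For $m=r+1$, the next lemma is essentially the rigidity of complete graphs in the cofactor matroids of Whiteley (1996). We need it for every $m>r$.

**LEMMA A.1.** *A balanced system of loads in an open disc is the boundary of a finite chain in that disc.*

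**PROOF.** Call two systems of loads *equivalent* if their difference is the boundary of a finite chain in the disc. For a line $\ell$ meeting the disc and $q\in\mathcal P_{k-1}$, the class of the load $\ell^{r+1}q$ does not depend on where on $\ell$ it is placed. By (F1), these classes span the space of all classes. We must show that a class is determined by its total.

Choose $r+3$ points of the disc, no three collinear, and let $\ell_{ij}$ be the lines joining them. Let $\ell$ be any other line meeting the disc. Pick a point of $\ell$ in the disc that lies on no $\ell_{ij}$. Then $\ell^{r+1}$ is a combination of the $(r+1)$st powers of the lines from this point to $r+2$ of the chosen points. Each of those powers is in turn a combination of the $r+2$ powers $\ell_{ij}^{r+1}$ at the corresponding chosen point.

Each relation just used involves only lines through one point of the disc. It therefore holds also for the classes of the loads obtained by multiplying it by $q$.

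The powers $\ell^{r+1}$ of the lines meeting the disc span $\mathcal P_{r+1}$. Hence so do the $\ell_{ij}^{r+1}$. Their number is $\binom{r+3}{2}=\dim\mathcal P_{r+1}$, so they form a basis. Consequently there is a bilinear map $(f,q)\mapsto[f,q]$ from $\mathcal P_{r+1}\times\mathcal P_{k-1}$ to classes such that $[\ell^{r+1},q]$ is the class of $\ell^{r+1}q$ placed on $\ell$. Its values span all classes, and $[f,q]$ has total $fq$. If $k=1$, this completes the proof.

Suppose $k\ge2$, and fix $q\in\mathcal P_{k-2}$. Let $a,b\in\mathcal P_1$ have zero lines crossing in the disc. Then $a^rb$ is a combination of $(r+1)$st powers of lines through the crossing point. Therefore

$$[a^{r+1},bq]=[a^rb,aq], \tag{A.1}$$

since both sides are the class of the load $a^{r+1}bq$ at that point. This polynomial identity holds on an open set of pairs $(a,b)$, and hence for all pairs.

For $c_0,\dots,c_{r+1}\in\mathcal P_1$, set $\theta_i=[\prod_{j\ne i}c_j,\ c_iq]$. Polarizing (A.1) in $a$, with $b=c_i$, gives $(r+1)\theta_i=\sum_{j\ne i}\theta_j$. So all the $\theta_i$ are equal. It follows that the multilinear map

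$$(a_1,\dots,a_m)\mapsto[a_1\cdots a_{r+1},\ a_{r+2}\cdots a_m]$$

is symmetric. By homogenization, $\mathcal P_m$ is the $m$th symmetric power of $\mathcal P_1$. Hence $[f,q]$ is a linear function of the product $fq$, and a class with total zero is zero. □

**PROOF OF LEMMA 3.1.** Take a balanced system of loads on $S$. By (F1), each load can be moved into the interior of $U$ along $r+2$ short segments. By Lemma A.1 and (F3), a system in a disc is equivalent to a system in any smaller disc contained in it. Using overlapping discs, we move all the loads into one disc in the interior of $U$. There they form a boundary by Lemma A.1. So the original system is the boundary of a finite chain that meets $\partial U$ only in $S$.

Do this for each member of a basis of the finite-dimensional space of balanced systems on $S$. Take all the segments used, together with the given segments and the sides of $U$. Regard their endpoints and crossing points, and the points of $S$, as vertices. Complete the resulting plane graph to a triangulation of $U$ without adding vertices. Each of the chains then lies on interior edges, and the lemma follows by linearity. □
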